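\documentclass[twocolumn]{autart}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\gopt}{\gamma_{\rm opt}}
\newcommand{\ggen}{\gamma_{\rm gen}}
\newcommand{\gpas}{\gamma_{\rm pas}}
\newcommand{\gaux}{\gamma_{\rm aux}}

\begin{document}

\begin{frontmatter}

\title{Limits of Hamiltonian design in coherent feedback $H^\infty$ control of disturbance feedforward quantum linear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Quantum linear systems; $H^\infty$ control; Hamiltonian design; performance limits; quantum state discrimination.
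\end{keyword}

\begin{abstract}
This paper asks how far the optimal $H^\infty$ attenuation level of a quantum linear plant in the disturbance feedforward configuration can be lowered by the choice of its quadratic Hamiltonian. The field couplings are fixed, the size of the Hamiltonian is unrestricted, and the controller may use additional vacuum inputs. For passive couplings and passive Hamiltonians, the infimum $\gamma$ solves a state discrimination problem: $\gamma^2/(1+\gamma^2)$ is the least worst-case a posteriori error probability with which a projective measurement distinguishes the two damping matrices of the plant. For one control field and one disturbance field this is the Helstrom error probability. One auxiliary oscillator replaces projective measurements by general ones, and further oscillators bring nothing. When squeezing is allowed, the infimum is a generalized singular value of the two coupling matrices, provided that the couplings are passive or their total damping rates differ. None of these limits can be beaten by a time-varying Hamiltonian of the same class, even together with a causal nonlinear law acting on the mean fields. Coupled cavities and parametric amplifiers illustrate the results.
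\end{abstract}

\end{frontmatter}

\section{Introduction}

Quantum linear systems describe harmonic oscillators that exchange energy with travelling Bosonic fields. They are the usual models of optical cavities, parametric amplifiers, and linearized optomechanical and superconducting devices \cite{WM10,NY17}. The coupling operators of such a system say how the oscillators meet the fields, and its Hamiltonian says how they interact with one another. In many devices the former are set by mirrors or waveguides, while the latter can be changed through detunings and pumps.

Coherent feedback $H^\infty$ control of these systems goes back to Ref.~\cite{YK03b}. Ref.~\cite{JNP08} solved the synthesis problem for a given plant by means of the two algebraic Riccati equations (AREs) of Ref.~\cite{PAJ91}, and showed that the controller can be made physically realizable by adding vacuum inputs. Passive plants were treated in Ref.~\cite{MP11b}, and an experiment was reported in Ref.~\cite{Mabuchi08}. A Hamiltonian enters as a design variable in Ref.~\cite{ZJ11}, where a direct coupling between plant and controller is tuned by a multi-step numerical optimization.

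Recently, Zhang and Petersen \cite{ZP26} studied the disturbance feedforward configuration. There the controller receives the entire output of the disturbance channel, and the performance output is that of the control channel. They observed that the state matrices of the two AREs are related by $\bA_y=-\bA_x^\sharp$, and used this to replace the AREs by Lyapunov equations. Their passive result is derived after the Hamiltonian has been removed by a rotating frame. For one oscillator this loses nothing. For several oscillators the rotation generally makes the couplings time dependent, and the optimal level does depend on the Hamiltonian; see Subsection~\ref{sec:cav}. This raises the question studied here. \emph{Given the couplings, what is the best attenuation level over all Hamiltonians?}

To our knowledge this question has not been considered. The closest results concern stabilization by rotation: a matrix of negative trace becomes Hurwitz after a suitable skew-symmetric matrix is added \cite{CDI07}, and in even dimension that matrix can be chosen Hamiltonian \cite{DF20}. Our designs use the averaging idea of those papers. The main difficulty lies in the converse, which has to cover every Hamiltonian and every dynamic controller. Limits of Bode--Fano type \cite{Fano50,NH15} apply to a fixed time-invariant network, and time modulation can overcome them \cite{SH18}. We therefore allow time-varying Hamiltonians in our converse theorems.

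The contributions are as follows. Theorem~\ref{thm:gen} bounds the level from below, for all quadratic Hamiltonians, by a generalized singular value of the coupling matrices. The bound is the exact infimum if the couplings are passive or their total damping rates differ. The central result, Theorem~\ref{thm:pas}, gives the exact infimum when both the couplings and the Hamiltonian are passive. It is the value of the worst-case a posteriori detection problem of Ref.~\cite{KWER04}, restricted to projective measurements. Corollary~\ref{cor:aux} shows that one auxiliary oscillator removes this restriction, and Corollary~\ref{cor:hel} gives a closed form for single-field channels. The proof also yields a lower bound for each fixed passive plant in terms of its poles and zeros (Corollary~\ref{cor:sum}). The infima are taken with no bound on the Hamiltonian, and we do not claim that they are attained.

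Section~\ref{sec:sys} describes the plant and the performance requirement. Sections~\ref{sec:gen} and~\ref{sec:pas} treat the general case and the passive case, respectively. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

\textit{Notation}. We write $\imath=\sqrt{-1}$, and $X^\dagger$ for the conjugate transpose. The Euclidean, Frobenius and trace norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Let $\bJ=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$, with its size given by the context, and let $X^\sharp=\bJ^\top X^\top\bJ$ for a real matrix of even dimensions. For a complex matrix $X$ let
$\widehat X=\left[\begin{smallmatrix}\re X&-\im X\\ \im X&\re X\end{smallmatrix}\right]$,
so that $\widehat X^\sharp=\widehat X^\top=\widehat{X^\dagger}$. For $Y\in\bR^{2r\times2r}$ let $[Y]_j=\frac12(Y_{jj}+Y_{r+j,r+j})$. A \emph{frame} of $r$ modes is a matrix $M\in\bR^{2n\times 2r}$ with $M^\sharp M=I$. Projections are orthogonal, and all integrals are over time.

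\section{Quantum linear systems}\label{sec:sys}

We use the plant of Ref.~\cite{ZP26}, with $n$ oscillators, $k$ control fields and $l$ disturbance fields. Its two scattering matrices are orthogonal and symplectic, so they can be absorbed into the inputs. The mean values of the quadrature operators then satisfy
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=\bA x+\bB_1w+\bB_2u,\\
z&=\bC_1x+u,\qquad y=\bC_2x+w,
\end{aligned}
\end{equation}
where $\bB_1=-\bC_2^\sharp$, $\bB_2=-\bC_1^\sharp$ and
\[
\bA=\bJ\bH-\tfrac12\bC_1^\sharp\bC_1-\tfrac12\bC_2^\sharp\bC_2 .
\]
Throughout, $\bC_1\in\bR^{2k\times2n}$ and $\bC_2\in\bR^{2l\times2n}$ are \emph{constant and nonzero}. The real symmetric matrix $\bH$ defines the Hamiltonian and is the design variable. We call $\frac12\tr(\bC_j^\sharp\bC_j)$ the total damping rate of channel $j$.

Put $N=\bC_1^\sharp\bC_1-\bC_2^\sharp\bC_2$ and
\begin{equation}\label{eq:AxAy}
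\begin{aligned}
\bA_x&=\bA-\bB_2\bC_1=\bJ\bH+\tfrac12N,\\
\bA_y&=\bA-\bB_1\bC_2=\bJ\bH-\tfrac12N .
\end{aligned}
\end{equation}
The identity $\bA_y=-\bA_x^\sharp$ of Ref.~\cite{ZP26} can be written as
\begin{equation}\label{eq:dual}
\bA_y^\top\bJ+\bJ\bA_x=0 .
\end{equation}

The mean dynamics of the controller are
\begin{equation}\label{eq:K}
\dot x_K=\bA_Kx_K+\bB_Ky,\qquad u=\bC_Kx_K .
\end{equation}
Every such triple of even order belongs to a physically realizable quantum system with sufficiently many vacuum inputs \cite[Lemma~5.6]{JNP08}. These inputs do not affect the closed-loop transfer matrix $T_{w\to z}$. For constant $\bH$, let $\gopt(\bH)$ be the infimum of $\|T_{w\to z}\|_\infty$ over all internally stabilizing controllers \eqref{eq:K}, with $\gopt(\bH)=\infty$ if there is none.

The lower bounds hold under a weaker requirement. Let $\bH(t)$ be measurable and locally bounded. A \emph{causal law} is a causal map $y\mapsto u$, possibly nonlinear, with two properties. It maps the zero signal to zero, and the closed loop has a unique solution on each finite interval for each $x(0)$ and each locally square integrable $w$.

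\begin{defn}\label{def:feas}
A level $\gamma>0$ is \emph{feasible} for $\bH(\cdot)$ if there are a causal law and an $\varepsilon>0$ such that, for all $x(0)$, $w$ and $T\ge0$,
\begin{multline}\label{eq:feas}
\varepsilon|x(T)|^2+\int_0^T\big(\varepsilon|x|^2+|z|^2\big)\\
\le\gamma^2\int_0^T|w|^2+\varepsilon^{-1}|x(0)|^2 .
\end{multline}
\end{defn}

By superposition, Eq.~\eqref{eq:feas} holds for small $\varepsilon$ whenever the closed loop is linear, has bounded coefficients, is exponentially stable and has $L^2$ gain less than $\gamma$. In particular, every $\gamma>\gopt(\bH)$ is feasible for a constant $\bH$.

The couplings are \emph{passive} if $\bC_j=\widehat C_j$ for complex matrices $C_j$. The Hamiltonian is \emph{passive} if $\bH=\widehat\Omega$ with $\Omega$ Hermitian, which means that it has no squeezing terms. For passive couplings we identify $[q^\top\ p^\top]^\top\in\bR^{2n}$ with $q+\imath p\in\bC^n$. The form $\psi^\top\bJ\phi$ then becomes $\im(\psi^\dagger\phi)$. We define the damping matrices and their difference by
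\begin{equation}\label{eq:Gamma}
\Gamma_j=C_j^\dagger C_j,\qquad D=\Gamma_1-\Gamma_2 ,
\end{equation}
so that $N=\widehat D$. If the Hamiltonian is passive too, then $\bA,\bA_x,\bA_y$ correspond to
\begin{equation}\label{eq:pasA}
\begin{aligned}
A&=-\imath\Omega-\tfrac12(\Gamma_1+\Gamma_2),\\
A_x&=-\imath\Omega+\tfrac12D,\qquad A_y=-A_x^\dagger .
\end{aligned}
\end{equation}

We shall use Fillmore's theorem \cite{Fill69} in the following form; see also \cite[Proposition~13]{DF20}. \emph{For any two Hermitian matrices of equal size there is an orthonormal basis in which both have constant diagonal.} Its first use is to settle a degenerate case.

\begin{prop}\label{prop:D0}
If the couplings are passive and $D=0$, then $\gopt(\widehat\Omega)\le1$ for some Hermitian $\Omega$.
\end{prop}

\emph{Proof.} Choose an orthonormal basis in which $\Gamma_1$ has constant, hence positive, diagonal. Let $\Omega$ be diagonal in this basis with distinct entries. An eigenvector of $A=-\imath\Omega-\Gamma_1$ whose eigenvalue has nonnegative real part would lie in $\ker\Gamma_1$ and be an eigenvector of $\Omega$. This is impossible, so $A$ is Hurwitz. With $u=0$ we have $\frac{d}{dt}|x|^2=|w|^2-|y|^2-|z|^2$, and so $\|T_{w\to z}\|_\infty\le1$. \hfill$\Box$

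\section{Hamiltonian design: the general case}\label{sec:gen}

In this section $\bH$ ranges over all real symmetric matrices. We first derive a necessary condition and a sufficient condition, both of which are used again in Section~\ref{sec:pas}.

The necessary condition concerns the solutions of
\begin{equation}\label{eq:zero}
\dot\psi=\bA_y(t)\psi .
\end{equation}
It uses a classical test signal, which first hides the state from the controller and then acts in the worst direction; compare Ref.~\cite{KNP91}. By Eq.~\eqref{eq:dual}, both phases are governed by the same equation \eqref{eq:zero}.

\begin{lem}\label{lem:test}
Suppose that Eq.~\eqref{eq:feas} holds. Then for all solutions $\phi,\psi$ of Eq.~\eqref{eq:zero} and all $0\le t\le T$,
\begin{align}
2\psi(t)^\top\bJ\phi(t)\le{}&\varepsilon^{-1}\big(|\phi(0)|^2+|\psi(T)|^2\big)\nonumber\\
&+\int_0^t\big(\gamma^2|\bC_2\phi|^2-|\bC_1\phi|^2-\varepsilon|\phi|^2\big)\nonumber\\
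&+\int_t^T\big(|\bC_1\psi|^2-\gamma^{-2}|\bC_2\psi|^2\big).\label{eq:test}
\end{align}
\end{lem}

\emph{Proof.} Take $x(0)=\phi(0)$. Take $w=-\bC_2\phi$ on $[0,t]$ and $w=-\gamma^{-2}\bJ^\top\bC_2\psi$ on $(t,T]$. On $[0,t]$ the closed loop is solved by $x=\phi$, $y=0$, $u=0$, $z=\bC_1\phi$. Thus Eq.~\eqref{eq:feas} gives
\begin{align*}
\varepsilon|x(T)|^2+\int_t^T|z|^2\le{}&\varepsilon^{-1}|\phi(0)|^2+\gamma^{-2}\int_t^T|\bC_2\psi|^2\\
&\hspace{-8mm}+\int_0^t\big(\gamma^2|\bC_2\phi|^2-|\bC_1\phi|^2-\varepsilon|\phi|^2\big).
\end{align*}
Since $\dot x=\bA_xx-\bC_2^\sharp w-\bC_1^\sharp z$, Eq.~\eqref{eq:dual} yields
\[
\tfrac{d}{dt}\,\psi^\top\bJ x=-(\bC_2\psi)^\top\bJ w-(\bC_1\psi)^\top\bJ z .
\]
Integrating over $[t,T]$ and using Young's inequality, we get
\begin{align*}
2\psi(t)^\top\bJ\phi(t)\le{}&\varepsilon^{-1}|\psi(T)|^2+\varepsilon|x(T)|^2\\
&+\int_t^T\big(|\bC_1\psi|^2+|z|^2-2\gamma^{-2}|\bC_2\psi|^2\big).
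\end{align*}
The two estimates combine to Eq.~\eqref{eq:test}. \hfill$\Box$

The next lemma is the standard inequality form of the two-ARE conditions \cite{PAJ91,GA94}. We verify it directly in order to display the controller.

\begin{lem}\label{lem:lmi}
Let $\bH$ be constant. Suppose that there are symmetric matrices with $Q>R^{-1}>0$ and
\begin{equation}\label{eq:lmi}
\begin{aligned}
\Delta_1&:=\bA_xR+R\bA_x^\top+\gamma^{-2}\bB_1\bB_1^\top-\bB_2\bB_2^\top<0,\\
\Delta_2&:=\bA_y^\top Q+Q\bA_y+\bC_1^\top\bC_1-\gamma^2\bC_2^\top\bC_2<0 .
\end{aligned}
\end{equation}
Then a controller \eqref{eq:K} of order $2n$ is internally stabilizing and achieves $\|T_{w\to z}\|_\infty<\gamma$.
\end{lem}

\emph{Proof.} Put $X=R^{-1}$, $Z=Q-X$, $\Delta=X\Delta_1X$, $W=\gamma^{-2}\bB_1^\top X$ and $L=\bC_2+W$. Let
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\bC_K&=-\bC_1-\bB_2^\top X,\qquad \bB_K=\bB_1+\gamma^2Z^{-1}L^\top,\\
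\bA_K&=\bA+\bB_1W+\bB_2\bC_K-\bB_KL+Z^{-1}\Delta .
\end{aligned}
\end{equation}
With $e=x-x_K$ and $v=w-Wx$, substitution gives
\begin{align*}
&\tfrac{d}{dt}x^\top Xx+|z|^2-\gamma^2|w|^2=x^\top\Delta x+|\bC_Ke|^2-\gamma^2|v|^2,\\
&\dot e=\bA_ye-Z^{-1}\big(\gamma^2L^\top(Le+v)+\Delta x_K\big),\\
&\Delta_2=\Delta+\bC_K^\top\bC_K+\bA_y^\top Z+Z\bA_y-\gamma^2L^\top L .
\end{align*}
Hence $V=x^\top Xx+e^\top Ze$ satisfies
\[
\dot V+|z|^2-\gamma^2|w|^2=x_K^\top\Delta x_K+e^\top\Delta_2e-\gamma^2|Le+v|^2 .
\]
The right-hand side is negative definite in $(x,x_K,w)$, which proves both claims. \hfill$\Box$

We now construct Hamiltonians. The oscillators are split into two groups, one damped mainly by the control channel and the other mainly by the disturbance channel. Within each group the couplings are averaged by fast rotation, as in Refs.~\cite{CDI07,DF20}.

\begin{lem}\label{lem:avg}
Let $M_1,M_2$ be frames of $r$ and $n-r$ modes with $M_1^\sharp M_2=0$. Suppose that
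\begin{equation}\label{eq:frames}
\begin{aligned}
\tr(M_1^\sharp NM_1)>0,&\quad\|\bC_2M_1\|_F<\gamma\|\bC_1M_1\|_F,\\
\tr(M_2^\sharp NM_2)<0,&\quad\|\bC_1M_2\|_F<\gamma\|\bC_2M_2\|_F,
\end{aligned}
\end{equation}
where the line of an empty frame is omitted. Then $\gopt(\bH)<\gamma$ for some constant $\bH>0$. If $M_j=\widehat V_j$ with $[V_1\ V_2]$ unitary, then $\bH$ can be taken passive.
\end{lem}

\emph{Proof.} For $Y\in\bR^{2r\times2r}$, the matrix $\frac12(Y+\bJ^\top Y\bJ)$ equals $\widehat Y_c$ for some complex $Y_c$. For unitary $U$ we have $[\widehat U^\top Y\widehat U]_j=\re(U^\dagger Y_cU)_{jj}$. Apply Fillmore's theorem to the Hermitian parts of the matrices $Y_c$ that belong to
\[
M_1^\sharp NM_1\quad\text{and}\quad M_1^\top(\gamma^2\bC_1^\top\bC_1-\bC_2^\top\bC_2)M_1 .
\]
Both have positive trace. After $M_1$ is replaced by a suitable $M_1\widehat U$, both therefore have $[\,\cdot\,]_j>0$ for all $j$. Treat $M_2$ in the same way.

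Arrange the column pairs of $M_1$ and $M_2$ into a symplectic matrix $M$. The change of state $x=M\tilde x$ preserves the form of Eq.~\eqref{eq:plant} and replaces $\bC_j,\bH,N$ by $\bC_jM$, $M^\top\bH M$, $M^\sharp NM$. We work in these coordinates and put
\[
d_j=[N]_j,\quad\alpha_j=[\bC_1^\top\bC_1]_j,\quad\beta_j=[\bC_2^\top\bC_2]_j .
\]
Then $d_j>0$ and $\beta_j<\gamma^2\alpha_j$ for $j\le r$, while $d_j<0$ and $\alpha_j<\gamma^2\beta_j$ for $j>r$. Hence there are $a_j,b_j>0$ with $a_jb_j>1$ and
\begin{equation}\label{eq:scalar}
d_ja_j+\gamma^{-2}\beta_j-\alpha_j<0,\quad -d_jb_j+\alpha_j-\gamma^2\beta_j<0 .
\end{equation}
Indeed, for $j\le r$ take $a_j$ small and then $b_j$ large, and for $j>r$ do the opposite. Let $R_0$ and $Q_0$ be the diagonal matrices with $a_j$ and $b_j$, respectively, in positions $j$ and $n+j$.

Let $\bH=h\bH_0$ with $\bH_0=\diag(1,\dots,n,1,\dots,n)$. The map $\mathcal L(Y)=\bJ\bH_0Y-Y\bJ\bH_0$ is skew-adjoint on the real symmetric matrices. A matrix in its kernel commutes with $(\bJ\bH_0)^2=-\bH_0^2$, so it splits into $2\times2$ blocks, one for each mode. Each block is symmetric and commutes with $\bJ$, so it is scalar. Thus the projection $\overline Y$ of $Y$ onto $\ker\mathcal L$ is diagonal with entries $[Y]_j$, and $Y-\overline Y$ lies in the range of $\mathcal L$.

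Write Eq.~\eqref{eq:lmi} as $\Delta_1=h\mathcal L(R)+\Theta_1(R)$ and $\Delta_2=-h\mathcal L(Q)+\Theta_2(Q)$, where the affine maps $\Theta_1,\Theta_2$ do not depend on $h$. Choose symmetric $R_1,Q_1$ with
\[
\Theta_1(R_0)=\overline{\Theta_1(R_0)}+\mathcal L(R_1),\quad
\Theta_2(Q_0)=\overline{\Theta_2(Q_0)}+\mathcal L(Q_1).
\]
Since $[\bB_2\bB_2^\top]_j=\alpha_j$ and $[\bB_1\bB_1^\top]_j=\beta_j$, the diagonal entries of the two barred matrices are the left-hand sides in Eq.~\eqref{eq:scalar}. For $R=R_0-R_1/h$ and $Q=Q_0+Q_1/h$, the matrices $\Delta_1,\Delta_2$ differ from the barred ones by $O(1/h)$. So Lemma~\ref{lem:lmi} applies for large $h$.

In the original coordinates $\bH=hM^{-\top}\bH_0M^{-1}$. This is passive when $M=\widehat V$ with $V$ unitary. \hfill$\Box$

Define the generalized singular values
\[
\nu_1=\inf_{\bC_1x\ne0}\frac{|\bC_2x|}{|\bC_1x|},\qquad
\nu_2=\inf_{\bC_2x\ne0}\frac{|\bC_1x|}{|\bC_2x|},
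\]
and let
\begin{equation}\label{eq:ggen}
\ggen=\begin{cases}\nu_1,&\tr N>0,\\ \nu_2,&\tr N<0,\\ \max\{\nu_1,\nu_2\},&\tr N=0.\end{cases}
\end{equation}

\begin{thm}\label{thm:gen}
No level $\gamma<\ggen$ is feasible for any $\bH(\cdot)$. If $\tr N\ne0$, or if the couplings are passive, then
\[
\inf_{\bH=\bH^\top}\gopt(\bH)=\ggen ,
\]
where the infimum is over constant Hamiltonians.
\end{thm}

\emph{Proof.} Let $\gamma$ be feasible, and let $\Phi(t)$ be the transition matrix of Eq.~\eqref{eq:zero}. Since $\tr(\bJ\bH)=0$, we have $\det\Phi(t)=\exp(-\frac t2\tr N)$.

Suppose that $\tr N\le0$ and $\gamma<\nu_2$. Then $\gamma|\bC_2x|\le|\bC_1x|$ for all $x$. Eq.~\eqref{eq:test} with $\psi=0$ shows that every solution of Eq.~\eqref{eq:zero} lies in $L^2[0,\infty)$. This contradicts $\det\Phi(t)\ge1$.

Suppose that $\tr N\ge0$ and $\gamma<\nu_1$, and put $c=\gamma^{-2}-\nu_1^{-2}>0$. Eq.~\eqref{eq:test} with $t=0$ and $\phi(0)=\varepsilon\bJ^\top\psi(0)$ gives
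\[
\varepsilon|\psi(0)|^2+c\int_0^T|\bC_2\psi|^2\le\varepsilon^{-1}|\psi(T)|^2 .
\]
So all singular values of $\Phi(T)$ are at least $\varepsilon$. Their product is at most $1$, so $\Phi$ is bounded. The same inequality now shows that $\bC_2\Phi\in L^2$. Then Eq.~\eqref{eq:test} with $\psi=0$ gives $\Phi\in L^2$, which contradicts the bound on the singular values. The first assertion follows.

For the second assertion fix $\gamma>\ggen$. If $\tr N>0$, choose $\xi$ with $|\bC_2\xi|<\gamma|\bC_1\xi|$, and a frame $M_1$ of $n$ modes with first column $\xi$. \emph{Squeeze} this frame: multiply $\xi$ by $\lambda$ and its conjugate column by $1/\lambda$. This leaves $\tr(M_1^\sharp NM_1)$ unchanged, and for large $\lambda$ the first line of Eq.~\eqref{eq:frames} holds. Lemma~\ref{lem:avg} applies with $r=n$. If $\tr N<0$, argue in the same way with $r=0$.

Finally, let the couplings be passive with $\tr D=0$. If $D=0$, then $\ggen=1$ and Proposition~\ref{prop:D0} applies. Otherwise $D$ is indefinite, so $\nu_1,\nu_2<1$. The semidefinite forms $\Gamma_1,\Gamma_2$ are diagonal in a common basis, which need not be orthogonal. The infima $\nu_1,\nu_2$ are attained at basis vectors $\xi_1,\xi_2$. Since $\xi_1^\dagger D\xi_1>0>\xi_2^\dagger D\xi_2$, these are different basis vectors, and so $\xi_2^\dagger D\xi_1=0$. Adjust the phase of $\xi_2$ so that $\xi_2^\dagger\xi_1$ is real, and put $\eta=\imath D\xi_1/(\xi_1^\dagger D\xi_1)$. Then
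\[
\im(\xi_1^\dagger\eta)=1,\qquad\im(\xi_2^\dagger\xi_1)=\im(\xi_2^\dagger\eta)=0 .
\]
Viewed as real vectors, $\xi_1$ and $\eta$ thus form a frame $M_1$ of one mode. Its symplectic complement has a frame $M_2$ with first column $\xi_2$. Moreover,
\[
\tr(M_1^\sharp NM_1)=2\im(\xi_1^\dagger D\eta)=\frac{2|D\xi_1|^2}{\xi_1^\dagger D\xi_1}>0 .
\]
The traces for $M_1$ and $M_2$ add up to $\tr N=0$, so the second is negative. Squeezing both frames gives Eq.~\eqref{eq:frames}, and Lemma~\ref{lem:avg} applies. \hfill$\Box$

\begin{rem}{\rm
The construction uses large frequency spacings and strong squeezing. The $H^\infty$ criterion measures only the response to the signal part of the disturbance, so it does not penalize the vacuum fluctuations that squeezing amplifies. This is one reason to study passive Hamiltonians separately.
}\end{rem}

\section{Hamiltonian design: the passive case}\label{sec:pas}

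In this section the couplings and the Hamiltonian are passive. The controller is not required to be passive.

For a Hermitian matrix $0\le E\le I$, let $\chi(E)$ be the least $\gamma\ge0$ such that
\begin{equation}\label{eq:chi}
\begin{aligned}
\tr(E\Gamma_2)&\le\gamma^2\tr(E\Gamma_1),\\
\tr((I-E)\Gamma_1)&\le\gamma^2\tr((I-E)\Gamma_2),
\end{aligned}
\end{equation}
with $\chi(E)=\infty$ if there is none. Define
\begin{equation}\label{eq:gpas}
\gpas=\min_{\Pi\ \rm projection}\chi(\Pi),\qquad\gaux=\min_{0\le E\le I}\chi(E).
\end{equation}
The minima exist by compactness. If $D=0$, both equal $1$. If $D\neq0$, then $\gpas<1$: take $\Pi\in\{0,I\}$ when $\tr D\ne0$, and the positive spectral projection of $D$ when $\tr D=0$.

\begin{rem}\label{rem:disc}{\rm
Let $\tau=\tr(\Gamma_1+\Gamma_2)$. Suppose that an $n$-level system is prepared in the state $\Gamma_j/\tr\Gamma_j$ with probability $\tr\Gamma_j/\tau$, and that $j$ is guessed from the measurement $\{E,I-E\}$. Then $\chi(E)^2/(1+\chi(E)^2)$ is the largest conditional probability of a wrong guess, over the outcomes that occur. This is the worst-case a posteriori criterion of Ref.~\cite{KWER04}. In the same problem, $1/(1+\nu_j^2)$ is the maximum confidence \cite{CABGJ06} with which state $j$ can be identified when inconclusive outcomes are allowed.
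}\end{rem}

The following fact is a form of Berger's theorem on the convexity of higher-dimensional numerical ranges \cite{Halmos82}. We include the short proof.

\begin{lem}\label{lem:round}
If $0\le E\le I$ and $\tr E$ is an integer, then some projection $\Pi$ satisfies $\tr(\Pi\Gamma_j)=\tr(E\Gamma_j)$ for $j=1,2$.
\end{lem}

\emph{Proof.} Consider the compact convex set of matrices $0\le E'\le I$ for which $\tr E'$, $\tr(E'\Gamma_1)$ and $\tr(E'\Gamma_2)$ have the same values as for $E$. Let $\Pi$ be an extreme point, and let $d$ be the dimension of its spectral subspace for $(0,1)$. The Hermitian matrices supported on this subspace form a space of dimension $d^2$. If $d\ge2$, a nonzero one $Y$ is annihilated by the three functionals. Then $\Pi\pm\delta Y$ lie in the set for small $\delta$, which contradicts extremality. Since the trace is an integer, $d\ne1$. So $d=0$. \hfill$\Box$

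Consequently, $\gamma\ge\gpas$ can be tested by $n+1$ semidefinite feasibility problems. They consist of Eq.~\eqref{eq:chi}, $0\le E\le I$ and $\tr E=r$, for $r=0,\dots,n$.

When $\Omega=0$, the stable and anti-stable subspaces of $A_x$ are orthogonal, and the coupling condition between the two AREs holds trivially \cite{ZP26}. For general $\Omega$ these subspaces need not be orthogonal. The projections onto them then fail to add up to $I$, so they do not form a measurement. The next lemma is the key step. Its last inequality says that the coupling condition charges enough for this defect.

\begin{lem}\label{lem:key}
Let $\gamma<1$ be feasible for a passive Hamiltonian $\Omega(\cdot)$, and put $g=\gamma^2$. Then there are an integer $r$ and matrices $0\le E_1,E_2\le I$ with $\tr E_1=r$ and $\tr E_2=n-r$ such that $\mu_1=\tr(E_1D)$ and $\mu_2=-\tr(E_2D)$ satisfy
\begin{subequations}\label{eq:key}
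\begin{align}
\mu_1-\mu_2&=\tr D,\label{eq:keya}\\
(1-g)\tr(E_1\Gamma_1)&\le\mu_1,\label{eq:keyb}\\
(1-g)\tr(E_2\Gamma_1)&\le g\mu_2,\label{eq:keyc}\\
(1-g)\tr\Gamma_1&\le\mu_1+g\mu_2.\label{eq:keyd}
\end{align}
\end{subequations}
For constant $\Omega$, one can take $E_1$ to be the projection onto the stable subspace of $A_y$.
\end{lem}

\emph{Proof.} \emph{Step 1: splitting the solutions.} The solutions of $\dot\psi=A_y(t)\psi$ form a complex vector space, and each of them satisfies
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}|\psi|^2=|C_2\psi|^2-|C_1\psi|^2 .
\end{equation}
Let $\Psi=[\Psi_1\ \Psi_2]$ be a fundamental matrix whose first $r$ columns $\Psi_1$ form a basis of the solutions in $L^2[0,\infty)$. An empty block is omitted below, and its determinant is read as $1$. Put
\[
G=\Psi^\dagger\Psi,\quad G_j=\Psi_j^\dagger\Psi_j,\quad P_j=\Psi_jG_j^{-1}\Psi_j^\dagger .
\]
The $P_j(t)$ are projections of ranks $r$ and $n-r$. By Eq.~\eqref{eq:energy},
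\begin{equation}\label{eq:logG}
\begin{aligned}
\tfrac{d}{dt}\log\det G_j&=-\tr(P_jD),\\
\tfrac{d}{dt}\log\det G&=-\tr D .
\end{aligned}
\end{equation}
For a solution $\psi\in L^2$, both $|\psi|^2$ and its derivative are integrable, so $\psi(t)\to0$. Define
\begin{align*}
F_1(t)&=(1-g)\int_t^\infty\Psi_1^\dagger\Gamma_1\Psi_1,\\
F_2(t)&=\frac1g\int_0^t\Psi_2^\dagger\big((1-g)\Gamma_1+\varepsilon I\big)\Psi_2-\frac{G_2(0)}{g\varepsilon}.
\end{align*}
Since $G_1(t)=\int_t^\infty\Psi_1^\dagger D\Psi_1$ and $D\le\Gamma_1$, we have
\begin{equation}\label{eq:F1}
F_1\ge(1-g)G_1>0 .
\end{equation}
No nontrivial combination of the columns of $\Psi_2$ lies in $L^2$. By monotonicity and compactness of the unit sphere, there is therefore a $t_0$ such that $F_2(t)>0$ for $t\ge t_0$.

\emph{Step 2: a bound on the Gram matrix.} Let $\psi=\Psi_1\xi$ and $\phi=\Psi_2\eta$. Apply Lemma~\ref{lem:test} to $\gamma\psi$ and to $\phi/\gamma$ times a suitable phase, and let $T\to\infty$. This gives
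\begin{align*}
2|\psi(t)^\dagger\phi(t)|\le{}&\int_t^\infty\big(g|C_1\psi|^2-|C_2\psi|^2\big)+\frac{|\phi(0)|^2}{g\varepsilon}\\
&+\frac1g\int_0^t\big(g|C_2\phi|^2-|C_1\phi|^2-\varepsilon|\phi|^2\big).
\end{align*}
Use Eq.~\eqref{eq:energy} to eliminate $C_2$. The right-hand side becomes
\[
|\psi(t)|^2-\xi^\dagger F_1\xi+|\phi(t)|^2-\eta^\dagger F_2\eta-|\phi(0)|^2 .
\]
It follows that $|\psi(t)+\phi(t)|^2\ge\xi^\dagger F_1\xi+\eta^\dagger F_2\eta$, that is,
\begin{equation}\label{eq:gram}
G\ge\diag(F_1,F_2).
\end{equation}
In particular $F_j\le G_j$. For $t\ge t_0$ put $W_j=\Psi_jF_j^{-1}\Psi_j^\dagger$. Inverting these inequalities and using $\Psi G^{-1}\Psi^\dagger=I$, we obtain
\begin{equation}\label{eq:W}
W_1\ge P_1,\qquad W_2\ge P_2,\qquad W_1+W_2\ge I .
\end{equation}
Also, for $t\ge t_0$ the Schur complement of $G_2$ in $G$ lies between $F_1$ and $G_1$. By Eq.~\eqref{eq:F1},
\begin{equation}\label{eq:det}
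(1-g)^r\le\frac{\det G}{\det G_1\det G_2}\le1 .
\end{equation}

\emph{Step 3: time averages.} The definitions of $F_1,F_2$ give
\begin{align*}
(1-g)\tr(W_1\Gamma_1)&=-\tfrac{d}{dt}\log\det F_1,\\
(1-g)\tr(W_2\Gamma_1)&\le g\,\tfrac{d}{dt}\log\det F_2 .
\end{align*}
Integrate over $[t_0,T]$, and use $F_1(T)\ge(1-g)G_1(T)$, $F_2(T)\le G_2(T)$ and Eq.~\eqref{eq:logG}. With a constant $c$ independent of $T$, the result is
\begin{equation}\label{eq:int}
\begin{aligned}
(1-g)\int_{t_0}^T\tr(W_1\Gamma_1)&\le\int_{t_0}^T\tr(P_1D)+c,\\
(1-g)\int_{t_0}^T\tr(W_2\Gamma_1)&\le-g\int_{t_0}^T\tr(P_2D)+c .
\end{aligned}
\end{equation}
Choose a sequence $T\to\infty$ along which the averages of $P_1$ and $P_2$ over $[t_0,T]$ converge, and call the limits $E_1$ and $E_2$. Divide Eq.~\eqref{eq:int} by $T-t_0$. The first two inequalities in Eq.~\eqref{eq:W} then give Eqs.~\eqref{eq:keyb} and \eqref{eq:keyc}. The third, applied to the sum of the two lines of Eq.~\eqref{eq:int}, gives Eq.~\eqref{eq:keyd}. Eq.~\eqref{eq:keya} follows from Eqs.~\eqref{eq:logG} and \eqref{eq:det}. For constant $\Omega$, $P_1(t)$ is the projection onto the stable subspace of $A_y$ for all $t$. \hfill$\Box$

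The main result can now be proved.

\begin{thm}\label{thm:pas}
Let the couplings be passive. No level $\gamma<\gpas$ is feasible for any passive Hamiltonian $\Omega(\cdot)$, and
\[
\inf_{\Omega=\Omega^\dagger}\gopt(\widehat\Omega)=\gpas ,
\]
where the infimum is over constant Hamiltonians.
\end{thm}

\emph{Proof.} Let $\gamma$ be feasible. Since $\gpas\le1$, we may assume $\gamma<1$. In the notation of Lemma~\ref{lem:key}, put
\[
E(\theta)=(1-\theta)E_1+\theta(I-E_2),\qquad0\le\theta\le1 .
\]
Then $0\le E(\theta)\le I$ and $\tr E(\theta)=r$. By Eq.~\eqref{eq:keya},
\[
\tr(E(\theta)D)=\mu_1,\qquad\tr((I-E(\theta))D)=-\mu_2 .
\]
Consider $f(\theta)=(1-g)\tr(E(\theta)\Gamma_1)$ and the interval
\[
\big[(1-g)\tr\Gamma_1-g\mu_2,\ \mu_1\big],
\]
which is nonempty by Eq.~\eqref{eq:keyd}. By Eq.~\eqref{eq:keyb}, $f(0)$ is at most its right endpoint. By Eq.~\eqref{eq:keyc}, $f(1)$ is at least its left endpoint. So $f(\theta)$ lies in the interval for some $\theta$. For $E=E(\theta)$ this means
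\begin{align*}
(1-g)\tr(E\Gamma_1)&\le\tr(ED),\\
(1-g)\tr((I-E)\Gamma_1)&\le-g\tr((I-E)D).
\end{align*}
These are the two inequalities \eqref{eq:chi}. Lemma~\ref{lem:round} replaces $E$ by a projection, and hence $\gamma\ge\gpas$.

It remains to approach $\gpas$. If $D=0$, use Proposition~\ref{prop:D0}. Otherwise fix $\gpas<\gamma<1$ and an optimal projection $\Pi$. If $\tr(\Pi\Gamma_1)=0$, then $\tr(\Pi\Gamma_2)=0$ as well, and we replace $\Pi$ by $0$. Likewise, if $\tr((I-\Pi)\Gamma_2)=0$, we replace $\Pi$ by $I$. Neither replacement changes the traces in Eq.~\eqref{eq:chi}. Each line of Eq.~\eqref{eq:chi} that belongs to a nonzero projection is now strict.

Let the columns of $V_1$ and $V_2$ be orthonormal bases of the range and the kernel of $\Pi$, and put $M_j=\widehat V_j$. Then
\[
\|\bC_jM_1\|_F^2=2\tr(\Pi\Gamma_j),\quad\tr(M_1^\sharp NM_1)=2\tr(\Pi D),
\]
and the same holds for $M_2$ and $I-\Pi$. Since $\gamma<1$, Eq.~\eqref{eq:frames} holds. Lemma~\ref{lem:avg} gives a passive Hamiltonian with $\gopt<\gamma$. \hfill$\Box$

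Next we enlarge the plant by $m$ \emph{auxiliary oscillators}. They may interact with the original oscillators through the Hamiltonian, but they are coupled to no field. Thus $C_j$ is replaced by $[C_j\ 0]$.

\begin{cor}\label{cor:aux}
For passive couplings and any $m\ge1$, Theorem~\ref{thm:pas} holds for the enlarged plant with the value $\gaux$ of the original plant in place of $\gpas$.
\end{cor}

\emph{Proof.} The upper left $n\times n$ block $E$ of a projection on $\bC^{n+m}$ satisfies $0\le E\le I$ and has the same value of $\chi$. Conversely, given $0\le E\le I$, the matrix $\diag(E,\lceil\tr E\rceil-\tr E,0,\dots,0)$ lies between $0$ and $I$ and has integer trace. Lemma~\ref{lem:round} turns it into a projection with the same value of $\chi$. \hfill$\Box$

Auxiliary oscillators do not change $\ggen$, so for passive couplings $\ggen\le\gaux\le\gpas$. The next result relates these values to the least average error probability $p_{\rm H}=\frac12(1-\|D\|_1/\tau)$ in the problem of Remark~\ref{rem:disc}, which is due to Helstrom \cite{Hel76}.

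\begin{cor}\label{cor:hel}
For passive couplings, $\gaux^2/(1+\gaux^2)\ge p_{\rm H}$. If $k=l=1$, then equality holds, and $\gpas=\gaux$ is the solution in $[0,1]$ of
\begin{equation}\label{eq:hel}
\frac{\gamma}{1+\gamma^2}=\frac{|C_1C_2^\dagger|}{C_1C_1^\dagger+C_2C_2^\dagger}.
\end{equation}
\end{cor}

\emph{Proof.} The sum of the two inequalities \eqref{eq:chi} is equivalent to the first inequality in
\begin{equation}\label{eq:add}
\frac{1-\gamma^2}{1+\gamma^2}\,\tau\le\tr((2E-I)D)\le\|D\|_1 .
\end{equation}
This proves the bound. Let $k=l=1$. If $C_1$ and $C_2$ are linearly dependent, then $E=I$ or $E=0$ gives equality in Eq.~\eqref{eq:add} at $\gamma=\chi(E)$. Otherwise $\ker D=\ker C_1\cap\ker C_2$, and $D$ has one positive and one negative eigenvalue, with unit eigenvectors $e_1$ and $e_2$. From $e_1^\dagger De_2=0$ we get
\[
|C_2e_1|/|C_1e_1|=|C_1e_2|/|C_2e_2| .
\]
So for $E=e_1e_1^\dagger$ and $\gamma=\chi(E)$, all of Eqs.~\eqref{eq:chi} and \eqref{eq:add} are equalities. In both cases
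\[
\|D\|_1^2=2\tr(D^2)-(\tr D)^2=\tau^2-4|C_1C_2^\dagger|^2,
\]
which gives Eq.~\eqref{eq:hel}. \hfill$\Box$

Lemma~\ref{lem:key} also constrains each fixed plant. The eigenvalues of $A$ are its poles, and those of $A_x$ are the invariant zeros of the channel from $u$ to $z$. Let $\sigma(X)$ be the sum of $|\re\lambda|$ over the eigenvalues of $X$, counted with multiplicity.

\begin{cor}\label{cor:sum}
For passive couplings and every constant passive Hamiltonian,
\begin{equation}\label{eq:sum}
\gopt(\widehat\Omega)^2\ge\frac{\sigma(A)-\sigma(A_x)}{\sigma(A)+\sigma(A_x)} .
\end{equation}
\end{cor}

\emph{Proof.} We may assume $\gopt(\widehat\Omega)<1$. Apply Lemma~\ref{lem:key} with $\gopt(\widehat\Omega)<\gamma<1$. Then $\mu_1=-2\re\tr(E_1A_y)$ is twice the sum of the positive real parts of the eigenvalues of $A_x$. Since $\tr D=2\re\tr A_x$, Eq.~\eqref{eq:keya} gives $\mu_1+\mu_2=2\sigma(A_x)$. Also $\tau=2\sigma(A)$. Twice Eq.~\eqref{eq:keyd}, combined with Eq.~\eqref{eq:keya}, reads $(1-g)\tau\le(1+g)(\mu_1+\mu_2)$. Let $\gamma$ decrease to $\gopt(\widehat\Omega)$. \hfill$\Box$

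For a single cavity with unequal damping rates, Eq.~\eqref{eq:sum} is an equality. Its right-hand side is the smaller rate divided by the larger, which agrees with the threshold found in Ref.~\cite{ZP26}.

\section{Examples}\label{sec:ex}

The two examples extend the empty cavity and the degenerate parametric amplifier (DPA) of Ref.~\cite{ZP26} to several modes.

\subsection{Example 1: three cavities}\label{sec:cav}

Consider three two-sided cavities, with $C_j=\Gamma_j^{1/2}$ and
\[
\Gamma_1=\diag(9,6,1),\qquad\Gamma_2=\diag(1,4,14).
\]
For $\Omega=0$ the cavities are independent, and the passive result of Ref.~\cite{ZP26} gives $\gopt^2=\max\{\frac19,\frac46,\frac1{14}\}=\frac23$.

The projection $\diag(1,1,0)$ has $\chi^2=\frac13$. Every projection of rank two satisfies $\tr(\Pi\Gamma_2)\ge5$ and $\tr(\Pi\Gamma_1)\le15$. In the same way, ranks $0$, $1$ and $3$ give $\chi^2\ge\frac{16}{19}$, $\frac7{18}$ and $\frac{19}{16}$. Hence $\gpas^2=\frac13$.

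The approach to this limit can be computed exactly. Couple the first two cavities by $\Omega_{12}=\Omega_{21}=h\in\bR$, with all other entries zero. Then $A_x=\diag(A_h,-\frac{13}2)$, where $A_h=\left[\begin{smallmatrix}4&-\imath h\\-\imath h&1\end{smallmatrix}\right]$ is anti-stable. The stable and anti-stable subspaces are still orthogonal, so the Lyapunov reduction of Ref.~\cite{ZP26} carries over. It requires $\gamma^2>\frac1{14}$ and $\gamma^2S_1>S_2$, where $A_hS_j+S_jA_h^\dagger$ is the upper left block of $\Gamma_j$. With $s=\sqrt{25+4h^2}$,
\[
S_2=\frac12I+\frac{6}{s^2-9}\begin{bmatrix}-1&\imath h\\-\imath h&4\end{bmatrix},\qquad S_1=I+S_2 .
\]
The largest eigenvalue of $S_2$ is $(s+3)/(2s-6)$. Therefore
\[
\gopt^2=\frac{s+3}{3(s-1)},
\]
which decreases from $\frac23$ at $h=0$ towards $\frac13$ as $|h|\to\infty$.

The matrix $E=\diag(1,\frac12,0)$ has $\chi^2=\frac14$, and this is optimal. Indeed, both $2(\Gamma_1-4\Gamma_2)$ and $\Gamma_2-4\Gamma_1$ are bounded above by the traceless matrix $\diag(10,-20,10)$. So every $0\le E\le I$ satisfies
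\[
2\tr\big(E(\Gamma_1-4\Gamma_2)\big)+\tr\big((I-E)(\Gamma_2-4\Gamma_1)\big)\le0,
\]
whereas $\chi(E)^2<\frac14$ would make this sum positive. Finally $\tr D<0$, so $\ggen^2=\nu_2^2=\frac1{14}$. The four values are collected below.

\begin{center}
\begin{tabular}{lc}
\hline
Hamiltonians allowed&$\inf\gamma^2$\\
\hline
zero&$2/3$\\
passive, constant or time-varying&$1/3$\\
passive, with auxiliary oscillators&$1/4$\\
all quadratic&$1/14$\\
\hline
\end{tabular}
\end{center}

Thus a single oscillator that is coupled to no field gives an improvement that no passive modulation of the three cavities can match.

\subsection{Example 2: parametric amplifiers}

The DPA has $n=1$, $C_1=\sqrt{\kappa_u}$ and $C_2=\sqrt{\kappa_w}$. Let $0<\kappa_w<\kappa_u$. Then
\[
\ggen=\gaux=\gpas=\sqrt{\kappa_w/\kappa_u}.
\]
So no pump, whether constant or modulated, improves on the empty cavity.

Now let the disturbance field also reach a second mode:
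\[
C_1=\sqrt{\kappa_u}\,[1\ \ 0],\qquad C_2=\sqrt{\kappa_w}\,[\cos\vartheta\ \ \sin\vartheta],
\]
with $0<\vartheta<\pi/2$. By Corollary~\ref{cor:hel},
\[
\frac{\gpas}{1+\gpas^2}=\frac{\sqrt{\kappa_u\kappa_w}\,\cos\vartheta}{\kappa_u+\kappa_w}>0,
\]
and auxiliary oscillators do not help. On the other hand, $[\sin\vartheta\ \ {-\cos\vartheta}]^\top$ lies in $\ker C_2$ but not in $\ker C_1$. Hence $\ggen=\nu_1=0$. By Theorem~\ref{thm:gen}, a sufficiently strong pumped Hamiltonian makes the attenuation level arbitrarily small, however small $\vartheta$ is.

\section{Conclusions}\label{sec:con}

For quantum linear plants in the disturbance feedforward configuration, we have studied the best $H^\infty$ level that the choice of Hamiltonian allows. With passive couplings the answer is complete. Passive Hamiltonians, passive Hamiltonians with an auxiliary oscillator, and Hamiltonians with squeezing correspond to projective, general and maximum confidence discrimination of the two damping matrices. Time modulation improves none of the three limits. The limit for arbitrary Hamiltonians is also exact for non-passive couplings with unequal total damping rates. For non-passive couplings with equal total rates we have proved only the lower bound. That case remains open, as does the optimum under a bound on the Hamiltonian or on the amplified vacuum noise.

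\begin{thebibliography}{99}

\bibitem{WM10}
H.~M. Wiseman and G.~J. Milburn, \emph{Quantum Measurement and Control}. Cambridge University Press, 2010.

\bibitem{NY17}
H.~I. Nurdin and N.~Yamamoto, \emph{Linear Dynamical Quantum Systems: Analysis, Synthesis, and Control}. Springer, 2017.

\bibitem{YK03b}
M.~Yanagisawa and H.~Kimura, ``Transfer function approach to quantum control, Part II: Control concepts and applications,'' \emph{IEEE Trans. Automat. Control}, vol.~48, pp.~2121--2132, 2003.

\bibitem{JNP08}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol.~53, pp.~1787--1803, 2008.

\bibitem{PAJ91}
I.~R. Petersen, B.~D.~O. Anderson, and E.~A. Jonckheere, ``A first principles solution to the non-singular $H^\infty$ control problem,'' \emph{Int. J. Robust Nonlinear Control}, vol.~1, pp.~171--185, 1991.

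\bibitem{MP11b}
A.~I. Maalouf and I.~R. Petersen, ``Coherent $H^\infty$ control for a class of annihilation operator linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~309--319, 2011.

\bibitem{Mabuchi08}
H.~Mabuchi, ``Coherent-feedback quantum control with a dynamic compensator,'' \emph{Phys. Rev. A}, vol.~78, 032323, 2008.

\bibitem{ZJ11}
G.~Zhang and M.~R. James, ``Direct and indirect couplings in coherent feedback control of linear quantum systems,'' \emph{IEEE Trans. Automat. Control}, vol.~56, pp.~1535--1550, 2011.

\bibitem{ZP26}
G.~Zhang and I.~R. Petersen, ``Coherent feedback $H^\infty$ control of quantum linear systems,'' arXiv:2604.06574, 2026.

\bibitem{CDI07}
H.~Crauel, T.~Damm, and A.~Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{J. Differential Equations}, vol.~234, pp.~412--438, 2007.

\bibitem{DF20}
T.~Damm and H.~Fa{\ss}bender, ``Simultaneous hollowisation, joint numerical range, and stabilization by noise,'' arXiv:1910.08813, 2020.

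\bibitem{Fano50}
R.~M. Fano, ``Theoretical limitations on the broadband matching of arbitrary impedances,'' \emph{J. Franklin Inst.}, vol.~249, pp.~57--83 and 139--154, 1950.

\bibitem{NH15}
D.~Nie and B.~M. Hochwald, ``Bandwidth analysis of multiport radio-frequency systems,'' arXiv:1509.02152, 2015.

\bibitem{SH18}
A.~Shlivinski and Y.~Hadad, ``Beyond the Bode--Fano bound: Wideband impedance matching for short pulses using temporal switching of transmission-line parameters,'' \emph{Phys. Rev. Lett.}, vol.~121, 204301, 2018.

\bibitem{KWER04}
R.~L. Kosut, I.~Walmsley, Y.~Eldar, and H.~Rabitz, ``Quantum state detector design: Optimal worst-case a posteriori performance,'' arXiv:quant-ph/0403150, 2004.

\bibitem{Fill69}
P.~A. Fillmore, ``On similarity and the diagonal of a matrix,'' \emph{Amer. Math. Monthly}, vol.~76, pp.~167--169, 1969.

\bibitem{KNP91}
P.~P. Khargonekar, K.~M. Nagpal, and K.~R. Poolla, ``$H_\infty$ control with transients,'' \emph{SIAM J. Control Optim.}, vol.~29, pp.~1373--1393, 1991.

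\bibitem{GA94}
P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4, pp.~421--448, 1994.

\bibitem{CABGJ06}
S.~Croke, E.~Andersson, S.~M. Barnett, C.~R. Gilson, and J.~Jeffers, ``Maximum confidence quantum measurements,'' \emph{Phys. Rev. Lett.}, vol.~96, 070401, 2006.

\bibitem{Halmos82}
P.~R. Halmos, \emph{A Hilbert Space Problem Book}, 2nd~ed. Springer, 1982.

\bibitem{Hel76}
C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.

\end{thebibliography}

\end{document}
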